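\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the exact equivalence of algorithmic regularization and penalization for convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which optimization paths of a convex loss are exactly the solution path of a convex penalty. Qian and Qian gave a geometric condition that suffices for finite paths, and for continuous paths up to an error $\varepsilon>0$. We show that it does not suffice for $\varepsilon=0$, and we identify what is missing. For every real-analytic convex loss, a path has an exact representation if and only if it satisfies a half-space condition and has finite energy. This criterion fails for $C^\infty$ losses. For arbitrary convex losses, smooth or not, we give a necessary and sufficient condition in terms of two explicit recursions. As an application, gradient flow on an $\ell$-strongly convex, $L$-smooth loss is a solution path up to time $\pi/(L-\ell)$, and the constant $\pi$ is optimal.
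\end{abstract}

\section{Introduction}

An estimator that minimizes a loss $f$ too accurately tends to overfit. One remedy is penalization, which replaces the problem by
\begin{equation}\label{eq:pen}
 \argmin_z\,\{f(z)+\lambda\psi(z)\}
\end{equation}
and produces a path of estimators as $\lambda>0$ varies. Another is algorithmic regularization, which runs an optimization method on $f$ itself and stops it early. The stopping time then indexes a second path.

Much is known about how the two paths compare when the penalty is prescribed. Suggala, Prasad and Ravikumar \cite{SPR} compared gradient descent with $L_2$ penalization for strongly convex losses. Ji et al.\ \cite{JDST} compared the limiting directions of the two paths, and Paik et al.\ \cite{PZTT} compared their risks. For least squares, Ali, Kolter and Tibshirani \cite{AKT} wrote each iterate as a penalized estimator, with a quadratic penalty that changes from one iterate to the next.

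Qian and Qian \cite{QQ} asked when a whole path comes from \eqref{eq:pen} with a single convex $\psi$. The main part of their geometric condition says that points of the path with larger loss lie strictly on the upper side of the supporting hyperplane at each point with smaller loss. They showed that the condition is necessary, and that it is sufficient for finitely many points (their Theorems 3.1 and 4.1). For a continuous path, their Theorem 5.1 gives a representation up to an error $\varepsilon$, with a penalty that depends on $\varepsilon$.

Related questions arise in consumer theory. The finite case is in substance the theorem of Afriat \cite{Af}; see also Varian \cite{Va}. Levin \cite{Le} extended that theory to infinite data in terms of abstract cyclic monotonicity, and Reny \cite{Re} gave infinite data sets that satisfy the revealed preference axiom and admit no concave utility. Kannai \cite{Ka} and Connell and Rasmusen \cite{CR} treated the case where all level sets are prescribed. In geometry, Durand-Cartagena and Lemenant \cite{DL} proved that a $C^{1,\alpha}$ curve with $\alpha>1/2$ is a reparametrized gradient flow of a convex function exactly when it is strongly self-contracted. After reversing time, this corresponds to the case of our problem in which the path is regular and tangent to $-\nabla f$.

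What, then, is the exact condition for a general path? We answer this for all compact sets, so that finite and continuous paths are covered together and no regularity of the path is assumed. The results are the following.

i) For every convex loss, an exact representation exists if and only if an explicit index $\Lambda$ is finite. The best possible ratio $\max\lambda/\min\lambda$ lies between $\Lambda^{1/2}$ and $\Lambda$ (Theorem \ref{thm:general}).

ii) For a class of losses containing all real-analytic convex functions, an exact representation exists if and only if a half-space condition holds and the path has finite energy (Theorem \ref{thm:energy}). For an analytic loss and an absolutely continuous descent path $\rho$, finite energy means
\[
 \int_0^1\frac{\ip{\nabla^2f(\rho)\rho'}{\rho'}}{-\ip{\nabla f(\rho)}{\rho'}}\,dt<\infty .
\]
The criterion extends to infinite runs if the penalty may take the value $+\infty$ (Theorem \ref{thm:infinite}).

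iii) The conditions of \cite{QQ} do not give an exact representation even for a quadratic loss, and analyticity in ii) cannot be weakened to $C^\infty$ (Theorem \ref{thm:examples}).

iv) Gradient flow on an $\ell$-strongly convex loss with $L$-Lipschitz gradient has an exact representation up to time $\pi/(L-\ell)$, and $\pi$ cannot be increased (Theorem \ref{thm:flow}).

Section 2 fixes the notation. Section 3 treats arbitrary convex losses, and Section 4 proves the energy criterion. Section 5 contains the counterexamples and the application to descent flows. Section 6 concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}

Throughout, $f:\R^n\to(-\infty,+\infty]$ is convex with nonempty open domain. Thus $f$ is continuous on $\dom f$, and its subgradients are bounded on compact subsets. Unless we say otherwise, $S$ is a nonempty compact subset of $\dom f$. As in \cite{QQ}, a \emph{searching path} is a continuous map $\rho:[0,1]\to\dom f$. A property of sets is applied to a path through its image.

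\begin{definition}
The set $S$ is \textbf{via regularization} if there are a convex \textbf{penalty} $\psi:\R^n\to\R$ and a \textbf{tuner} $\lambda:S\to(0,\infty)$ such that
\begin{equation}\label{eq:via}
 x\in\argmin_z\,\{f(z)+\lambda(x)\psi(z)\}\qquad\text{for all }x\in S.
\end{equation}
The \textbf{tuning range} $R(S)$ is the infimum of $\sup\lambda/\inf\lambda$ over all such pairs, with $\inf\emptyset=\infty$.
\end{definition}

Uniqueness of the minimizer in \eqref{eq:via} is settled by Lemma \ref{lem:unique} below.

A \emph{selection} on $S$ is a map $g$ with $g(x)\in\partial f(x)$. If $f$ is differentiable, the only selection is $\nabla f$. A \emph{pair} will mean $(x,y)\in S^2$ with $f(x)\ge f(y)$. For a pair we write
\[
 h=f(x)-f(y),\qquad a=\ip{g(y)}{x-y},\qquad b=\ip{g(x)}{x-y}.
\]
Convexity gives $a\le h\le b$.

\begin{definition}
A selection satisfies the \textbf{half-space condition} if, for all pairs,
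\begin{equation}\tag{H}\label{H}
 a>0\ \text{ when }h>0,\qquad a=b=0\ \text{ when }h=0.
\end{equation}
\end{definition}

Conditions (i) and (ii) of \cite[Theorem 4.1]{QQ} imply \eqref{H}. If $f$ is differentiable and strictly decreasing along a searching path, the geometric hypotheses of \cite[Theorem 5.1]{QQ} are \eqref{H} and
\begin{equation}\tag{V}\label{V}
 \operatorname{int}\bigcap_{x\in S}\{z:\ip{\nabla f(x)}{z-x}\ge0\}\neq\emptyset .
\end{equation}

\section{The Characterization for General Convex Losses}

The first lemma is the form that Afriat's inequalities \cite{Af} take here. It still contains the tuner as an unknown function, and the purpose of our theorems is to eliminate that unknown.

\begin{lemma}\label{lem:afriat}
Let $S$ be any nonempty subset of $\dom f$.

(i) Suppose that \eqref{eq:via} holds for a convex $\psi:\R^n\to(-\infty,+\infty]$ that is finite on $S$. Then there are a selection $g$ and functions $u,\mu$ on $f(S)$ such that $\psi=u\circ f$ on $S$, every value of $\mu$ is a value of $1/\lambda$, and for all pairs
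\begin{equation}\tag{A}\label{A}
 \mu(f(x))\,b\ \le\ u(f(y))-u(f(x))\ \le\ \mu(f(y))\,a .
\end{equation}
Moreover $g$ satisfies \eqref{H}, $u$ is strictly decreasing and $\mu$ is nonincreasing.

(ii) Conversely, if $g$, $u$ and $\mu>0$ satisfy \eqref{A}, then \eqref{eq:via} holds with $\lambda=1/(\mu\circ f)$ and
\[
 \psi(z)=\sup_{x\in S}\,\{u(f(x))-\mu(f(x))\ip{g(x)}{z-x}\}.
\]
This function is convex, lower semicontinuous and finite on $S$. If $\sup\mu\cdot\sup\|g\|$ is finite, then $\psi$ is Lipschitz on $\R^n$ with this constant.
\end{lemma}

A positive monotone function on the compact set $f(S)$ is bounded away from $0$ and $\infty$. Hence a compact $S$ is via regularization if and only if $R(S)<\infty$.

\begin{lemma}\label{lem:unique}
Let $S$ be via regularization, and let $u,\mu$ be as in Lemma \ref{lem:afriat}. The penalty and tuner can be chosen so that all the minimizers in \eqref{eq:via} are unique if and only if $f$ is injective on $S$. In that case one can use the tuner $(e^{-u}/\mu)\circ f$ and a penalty whose only minimizer is the point of $S$ with the largest loss.
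\end{lemma}

\begin{definition}
Let $F\subset\dom f$ be finite and nonempty, and let $g$ be a selection on $F$ satisfying \eqref{H}. Let $c_0>\dots>c_m$ be the values of $f$ on $F$, and put $h_k=c_k-c_{k+1}$. For $i<j$, let $a_{ij}$ be the minimum of $a$, and $b_{ij}$ the maximum of $b$, over the pairs with $f(x)=c_i$ and $f(y)=c_j$. Define positive numbers recursively by
\begin{align}
 \alpha_0&=1,&\alpha_j&=\max_{i<j}\ \frac1{a_{ij}}\sum_{k=i}^{j-1}\alpha_kh_k,\label{eq:alpha}\\
 \beta_m&=1,&\beta_i&=\min_{j>i}\ \frac1{b_{ij}}\sum_{k=i}^{j-1}\beta_{k+1}h_k,\label{eq:beta}
\end{align}
and set $\Lambda(F,g)=\alpha_m/\beta_0$. The \textbf{index} of $S$ is
\[
 \Lambda(S)=\sup_{F\subset S\text{ finite}}\ \inf_g\ \Lambda(F,g),
\]
where the infimum is over the selections on $F$ that satisfy \eqref{H}.
\end{definition}

Each recursion handles one of the two inequalities in \eqref{A} and ignores the other. The point of the next proof is that the product of their solutions satisfies both.

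\begin{theorem}\label{thm:general}
For every convex loss $f$ and every compact $S\subset\dom f$,
\[
 \Lambda(S)^{1/2}\le R(S)\le\Lambda(S).
\]
In particular, $S$ is via regularization if and only if $\Lambda(S)<\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the lower bound.} Take a representation of $S$ with $\sup\lambda/\inf\lambda=r$, and let $g,u,\mu$ be given by Lemma \ref{lem:afriat}. For a finite $F\subset S$ write $u_i=u(c_i)$ and $\mu_i=\mu(c_i)$. From \eqref{A} and $a\le h\le b$ we get $\mu_kh_k\le u_{k+1}-u_k\le\mu_{k+1}h_k$. Summing and using \eqref{A} again, we find for $i<j$
\[
 \sum_{k=i}^{j-1}\mu_kh_k\le u_j-u_i\le\mu_ja_{ij},\qquad
 \mu_ib_{ij}\le u_j-u_i\le\sum_{k=i}^{j-1}\mu_{k+1}h_k .
\]
Induction on $j$ gives $\mu_j\ge\mu_0\alpha_j$, and downward induction on $i$ gives $\mu_i\le\mu_m\beta_i$. So $\alpha_m\le r$ and $1/\beta_0\le r$. Hence $\Lambda(S)\le r^2$.

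\textbf{Step 2: finite sets.} Let $g$ satisfy \eqref{H} on a finite set $F$. Since $a_{k,k+1}\le h_k\le b_{k,k+1}$, the sequences $\alpha$ and $\beta$ are nondecreasing. Put
\[
 \mu_i=\alpha_i\beta_i,\qquad u_0=0,\qquad u_{k+1}=u_k+\alpha_k\beta_{k+1}h_k .
\]
For $i<j$, monotonicity together with \eqref{eq:alpha} and \eqref{eq:beta} gives
\[
 \mu_ib_{ij}\le\alpha_i\sum_{k=i}^{j-1}\beta_{k+1}h_k\le u_j-u_i
 \le\beta_j\sum_{k=i}^{j-1}\alpha_kh_k\le\mu_ja_{ij}.
\]
This is \eqref{A} for $h>0$. For $h=0$ all three terms of \eqref{A} vanish. By Lemma \ref{lem:afriat}(ii), $F$ has a representation with range $\mu_m/\mu_0=\Lambda(F,g)$.

\textbf{Step 3: compact sets.} Suppose that $\Lambda=\Lambda(S)<\infty$. Take increasing finite sets $F_N$ with union dense in $S$. By Step 2 and a rescaling, $F_N$ has a penalty $\psi_N$ and a tuner $1/\nu_N$ with $1\le\nu_N\le\Lambda+1/N$. By Lemma \ref{lem:afriat}(ii) the $\psi_N$ have a common Lipschitz constant. After subtracting constants, a subsequence converges locally uniformly to a finite convex $\psi$.

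Given $x\in S$, choose $x_N\in F_N$ with $x_N\to x$. Along a further subsequence, $\nu_N(x_N)\to\nu\in[1,\Lambda]$. For $z\in\dom f$, pass to the limit in
\[
 \nu_N(x_N)f(x_N)+\psi_N(x_N)\le\nu_N(x_N)f(z)+\psi_N(z).
\]
It follows that $x$ minimizes $f+\psi/\nu$. Thus $R(S)\le\Lambda$.
\end{proof}

\begin{remark}
For a finite set, the index is finite as soon as some selection satisfies \eqref{H}. This recovers \cite[Theorem 4.1]{QQ}, and its hypothesis (iii) is not needed.
\end{remark}

\section{The Existence of Exact Regularization under Finite Energy}

In this section $f$ is differentiable on its domain, hence $C^1$ there. Write
\[
 J(x,y)=\ip{\nabla f(x)-\nabla f(y)}{x-y},
\]
so that $J=b-a$ for every pair.

\begin{definition}
For a function $Q\ge0$ on $S^2$, let
\[
 E_Q(S)=\sup\sum_{k=0}^{m-1}\frac{Q(x_k,x_{k+1})}{f(x_k)-f(x_{k+1})},
\]
where the supremum is over all $m$ and all $x_0,\dots,x_m\in S$ with $f(x_0)>\dots>f(x_m)$. The \textbf{energy} of $S$ is $E(S)=E_J(S)$.
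\end{definition}

\begin{definition}
The loss $f$ is of \textbf{metric type} if every compact $K\subset\dom f$ carries a pseudometric $d$ such that $J\le d^2\le CJ$ on $K^2$ for some constant $C$.
\end{definition}

If $f$ is $C^2$ and $K\subset\dom f$ is compact and convex, let $d_K(x,y)$ be the infimum of $\int\ip{\nabla^2f(\gamma)\gamma'}{\gamma'}^{1/2}$ over the absolutely continuous curves $\gamma$ in $K$ from $x$ to $y$. This is a pseudometric.

\begin{lemma}\label{lem:analytic}
Suppose that $f$ is real-analytic on its domain, or that it is $C^2$ with positive definite Hessian. For each compact convex $K\subset\dom f$ there is a constant $C_K$ such that
\[
 d_K^2\le J\le C_Kd_K^2\qquad\text{on }K^2 .
\]
In particular $f$ is of metric type.
\end{lemma}

In the analytic case the Hessian may be singular and its rank may vary.

\begin{lemma}\label{lem:closure}
Sums of losses of metric type are of metric type, and so are their compositions with affine maps. The function $|t|^p$ is of metric type for $1<p<\infty$.
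\end{lemma}

The class therefore contains the losses of least squares, logistic, multinomial, Poisson and $\ell_p$ regression ($1<p<\infty$), for arbitrary design matrices.

\begin{lemma}\label{lem:maximal}
Let $d$ be a pseudometric on $S$ that vanishes on pairs with $h=0$, and suppose that $E_{d^2}(S)<\infty$. There is $W\in L^2(\R)$ with $\|W\|_2^2\le8E_{d^2}(S)$ such that, for all pairs,
\[
 d(x,y)\le h\,W(c)\qquad\text{whenever }f(y)<c<f(x).
\]
\end{lemma}

Bounding difference quotients by a maximal function is a standard device for Sobolev spaces \cite{Haj}. An exponential weight with constant rate is used in \cite{DL}. In the proof below the rate varies with the loss and is proportional to $W^2$. We write $\eta\le1$ for the infimum of $a/h$ over the pairs with $h>0$, and put $\eta=1$ if there are none.

\begin{theorem}\label{thm:energy}
Let $f$ be differentiable and let $S\subset\dom f$ be compact.

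(i) If $S$ is via regularization, then \eqref{H} holds and $E(S)\le R(S)-1$.

(ii) Suppose that \eqref{H} holds and that $J\le d^2$ on $S^2$ for some $d$ as in Lemma \ref{lem:maximal}. Then $\eta>0$, the set $S$ is via regularization, and $\log R(S)\le16E_{d^2}(S)/\eta$.

(iii) If $f$ is of metric type, in particular if $f$ is real-analytic, then
\[
 S\text{ is via regularization}\quad\Longleftrightarrow\quad\text{\eqref{H} holds and }E(S)<\infty .
\]
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem:afriat} gives \eqref{H} and \eqref{A}. For a pair with $h>0$,
\[
 \frac Jh\le\frac{b-a}a\le\frac{\mu(f(y))}{\mu(f(x))}-1 .
\]
Sum this over consecutive points $x_0,\dots,x_m$, and use $\sum(r_k-1)\le\prod r_k-1$ for $r_k\ge1$. The product telescopes and is at most $\sup\lambda/\inf\lambda$.

(ii) Let $W$ be given by Lemma \ref{lem:maximal}. For a pair with $h>0$,
\begin{equation}\label{eq:W}
 W(c)^2\ge J/h^2\qquad\text{for }f(y)<c<f(x).
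\end{equation}
Consequently
\[
 1-\frac ah\le\frac Jh\le\int_{f(y)}^{f(x)}W^2 .
\]
Since $W^2$ is integrable, there is $\delta>0$ such that $a/h\ge1/2$ whenever $0<h<\delta$. The pairs with $h\ge\delta$ form a compact set, on which $a/h$ is continuous and positive by \eqref{H}. Hence $\eta>0$.

Let $c_0=\max_Sf$ and $\sigma=2W^2/\eta$, and define
\begin{equation}\label{eq:mu}
 \mu(c)=\exp\int_c^{c_0}\sigma,\qquad u(c)=\int_c^{c_0}\mu .
\end{equation}
We check \eqref{A}. For $h=0$ it follows from \eqref{H}. For $h>0$ put $\tau=2J/(\eta h^2)$. By \eqref{eq:W}, we have $\sigma\ge\tau$ between $f(y)$ and $f(x)$. Since $b=a+J\le h+J$ and $\eta\le1$,
\[
 \frac{u(f(y))-u(f(x))}{\mu(f(x))}\ge\int_0^he^{\tau r}\,dr\ge h+\frac{\tau h^2}2=h+\frac J\eta\ge b .
\]
In the other direction,
\[
 \frac{u(f(y))-u(f(x))}{\mu(f(y))}\le\int_0^he^{-\tau r}\,dr\le\frac h{1+\tau h/2}\le a .
\]
Here the second inequality is equivalent to $\tanh(\tau h/2)\le\tau h/2$. The third holds because
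\[
 a\Bigl(1+\frac{\tau h}2\Bigr)=a+\frac{a}{\eta h}\,J\ge a+J=b\ge h .
\]
Lemma \ref{lem:afriat}(ii) now gives a finite convex penalty, and $\log R(S)\le\int\sigma\le16E_{d^2}(S)/\eta$.

(iii) Necessity is (i). For sufficiency, take $d$ with $J\le d^2\le CJ$ on $S^2$. By \eqref{H}, $d$ vanishes on pairs with $h=0$. Also $E_{d^2}(S)\le CE(S)<\infty$, so (ii) applies.
\end{proof}

\begin{remark}
The functions in \eqref{eq:mu} are continuous. Suppose that $S$ in (ii) is the image of a searching path $\rho$ along which $f$ strictly decreases. The tuner in Lemma \ref{lem:unique} is then a continuous, strictly decreasing function of $t$. So $\rho$ is the entire solution path of \eqref{eq:pen} over an interval of values of $\lambda$, each solution is unique, and the penalty is minimized at the initial point $\rho(0)$.
\end{remark}

\begin{corollary}\label{cor:integral}
Let $f$ be as in Lemma \ref{lem:analytic}. Let $\rho$ be an absolutely continuous searching path with image $S$ and with $f\circ\rho$ strictly decreasing. With the convention $0/0=0$, put
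\[
 \mathcal I=\int_0^1\frac{\ip{\nabla^2f(\rho)\rho'}{\rho'}}{-\ip{\nabla f(\rho)}{\rho'}}\,dt\in[0,\infty].
\]
Then $\rho$ is via regularization if and only if \eqref{H} holds and $\mathcal I<\infty$. In that case, with $K=\conv S$,
\[
 \mathcal I\le\log R(S)\le16\,C_K\,\mathcal I/\eta .
\]
For a quadratic loss one can take $C_K=1$.
\end{corollary}

\begin{proof}
Suppose that \eqref{A} holds, and put $\nu(t)=\mu(f(\rho(t)))$, a nondecreasing function. For the pair $(\rho(s),\rho(t))$ with $s<t$, \eqref{A} gives $\nu(s)J\le(\nu(t)-\nu(s))a$. Divide by $(t-s)^2$ and let $s\uparrow t$. For almost every $t$ we obtain
\[
 \nu\,\ip{\nabla^2f(\rho)\rho'}{\rho'}\le-\nu'\ip{\nabla f(\rho)}{\rho'}.
\]
Hence $\mathcal I\le\int_0^1(\log\nu)'\le\log(\nu(1)/\nu(0))$. This proves necessity and the lower bound.

Conversely, suppose that \eqref{H} holds and $\mathcal I<\infty$. By the Cauchy--Schwarz inequality, $d_K(\rho(s),\rho(t))^2$ is at most $f(\rho(s))-f(\rho(t))$ times the part of $\mathcal I$ over $[s,t]$. So $E_{d_K^2}(S)\le\mathcal I$, and Theorem \ref{thm:energy}(ii) applies with $d=C_K^{1/2}d_K$. For a quadratic loss the Hessian is constant, so $d_K^2=J$.
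\end{proof}

An algorithm that is never stopped usually produces a set that is not compact. The same criterion applies once the penalty is allowed to be infinite away from the run.

\begin{theorem}\label{thm:infinite}
Let $f$ be of metric type. Let $S\subset\dom f$ be a nonempty set on which $f$ does not attain its infimum, and suppose that $S\cap\{f\ge c\}$ is compact for every $c>\inf_Sf$. Then \eqref{eq:via} holds for some tuner and some lower semicontinuous convex $\psi:\R^n\to(-\infty,+\infty]$, finite on $S$, if and only if \eqref{H} holds and each of these compact sets has finite energy.
\end{theorem}

\begin{proof}
If such a $\psi$ exists, Lemma \ref{lem:afriat}(i) gives \eqref{H} and \eqref{A} on $S$. By Lemma \ref{lem:afriat}(ii) every compact subset is via regularization, so it has finite energy.

For the converse, choose $c_0=\max_Sf>c_1>c_2>\cdots$ tending to $\inf_Sf$. Put $S_k=S\cap\{f\ge c_k\}$, $B_k=(c_k,c_{k-1}]$ and $\delta_k=c_{k-1}-c_k$. The proof of Theorem \ref{thm:energy} gives an integrable $\sigma_k\ge0$ with the following property: the functions \eqref{eq:mu} satisfy \eqref{A} for a pair in $S_k$ whenever $\sigma\ge\sigma_k$ between $f(y)$ and $f(x)$. Define
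\[
 \sigma=\sigma_k+\sigma_{k+1}+M_k\quad\text{on }B_k,
\]
where $0<M_1\le M_2\le\cdots$ are to be chosen. Then \eqref{A} holds if $f(x)$ and $f(y)$ both lie in some $B_k\cup B_{k+1}$.

For any other pair there is a $k$ with $f(y)\in B_{k+1}$ and $f(x)>c_{k-1}$. The pair lies in $S_{k+1}$ and has $h\ge\delta_k$. By compactness and \eqref{H}, $a\ge a_k$ and $b\le b_k$ for positive constants $a_k,b_k$ that depend only on $k$. Since $\sigma\ge M_k$ on $B_k\cup B_{k+1}$,
\[
 \frac{u(f(y))-u(f(x))}{\mu(f(x))}\ge\frac{M_k\delta_k^2}2,\qquad
 \frac{u(f(y))-u(f(x))}{\mu(f(y))}\le\frac1{M_k}+(c_0-c_{k-1})e^{-M_k\delta_k}.
\]
Choose $M_k$ so large that the first bound is at least $b_k$ and the second is at most $a_k$. Then \eqref{A} holds on $S$, and Lemma \ref{lem:afriat}(ii) gives the penalty.
\end{proof}

\section{The Limits of Convex Regularization}

The first theorem shows that the error $\varepsilon$ in \cite[Theorem 5.1]{QQ} cannot be removed under the geometric hypotheses made there. It also shows that smoothness of $f$ is not enough in Theorem \ref{thm:energy}(iii).

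\begin{theorem}\label{thm:examples}
In each of the following cases there is a searching path in $\R^2$ along which $f$ strictly decreases, which satisfies \eqref{H} and \eqref{V}, and which has the stated properties.

(i) $f(x)=\|x\|^2/2$, and the path is an arc of a parabola that is not via regularization.

(ii) $f(x)=\|x\|^2/2$, and no nondegenerate subarc of the path is via regularization.

(iii) $f$ is a suitable $C^\infty$ convex function with a minimizer. The path is $C^\infty$, has finite energy and has $\eta\ge1/2$, but it is not via regularization.
\end{theorem}

\begin{proof}
In each case we give a curve $P$ along which $f$ strictly increases. The searching path is $P$ traversed backwards.

(i) Let $P(t)=(t,1+t^2)$ for $0\le t\le1$. For $s>t$,
\[
 \ip{P(t)}{P(s)-P(t)}=t(s-t)+(1+t^2)(s^2-t^2)>0,
\]
which is \eqref{H}. The half-spaces in \eqref{V} all contain $[1,\infty)\times[2,\infty)$. However,
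\[
 \mathcal I=\int_0^1\frac{1+4t^2}{3t+2t^3}\,dt=\infty,
\]
so Corollary \ref{cor:integral} excludes a representation.

(ii) Let $\theta:[1,2]\to\R$ be nowhere differentiable, with $\theta(1)=0$ and $|\theta(r)-\theta(s)|^2\le|r-s|/2$. A small multiple of the Weierstrass function $\sum_k2^{-k}\cos(4^kr)$, minus a constant, has these properties \cite{Har}. Let $P(r)=r(\cos\theta(r),\sin\theta(r))$. For $r>s$,
\[
 \ip{P(s)}{P(r)-P(s)}=s\bigl(r\cos(\theta(r)-\theta(s))-s\bigr)\ge s(r-s)/2>0 .
\]
Since $|\theta|\le1/\sqrt2$, a unit ball centered far along the positive first axis lies in all the half-spaces in \eqref{V}.

Here $J(x,y)=\|x-y\|^2$. By the Cauchy--Schwarz inequality, a subarc of finite energy has finite length. On the corresponding interval $\theta$ would have bounded variation and so be differentiable almost everywhere. Thus every nondegenerate subarc has infinite energy, and Theorem \ref{thm:energy}(i) applies.

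(iii) Let $q$ be the even $C^\infty$ convex function with $q(0)=0$ and $q'(s)=e^{-1/s}$ for $s>0$. Let $p$ be a $C^\infty$ convex function on $\R$ that has a minimizer and satisfies $p(t)=t$ for $t\ge-1$. Put
\[
 f(x_1,x_2)=p(x_1)+q(x_2),\qquad P(s)=(q'(s)-q(s),\,s),\quad 0\le s\le\tfrac12 .
\]
Comparing derivatives gives $q(s)\le s^2q'(s)$. So the first coordinate of $P$ is nonnegative, and
\[
 f(P(s))=q'(s),\qquad\nabla f(P(s))=(1,q'(s)).
\]
For the pair $(P(s),P(t))$ with $s>t$ we get $J=h(s-t)$. Hence the energy equals $1/2$, and $a\ge h-J\ge h/2$. Condition \eqref{V} holds as in (ii).

Suppose that the path is via regularization. Then \eqref{A} holds with a positive nonincreasing $\mu$ on $[0,e^{-2}]$. It implies $\mu(c)h\le u(c-h)-u(c)\le\mu(c-h)h$, so $u(0)-u(c)=\int_0^c\mu$. For the pair $(P(s),P(0))$, with $c=e^{-1/s}$, we have $b=c-q(s)+cs\ge c(1+s/2)$. By \eqref{A}, the average $\bar\mu(c)=c^{-1}\int_0^c\mu$ therefore satisfies
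\[
 \bar\mu(c)\ge\mu(c)\Bigl(1+\frac1{2\log(1/c)}\Bigr).
\]
It follows that, for almost every $c$,
\[
 \bar\mu'(c)=\frac{\mu(c)-\bar\mu(c)}c\le-\frac{\mu(e^{-2})}{2c\log(1/c)} .
\]
The right side is not integrable at $0$, so $\bar\mu(c)\to\infty$ as $c\downarrow0$. This contradicts $\bar\mu\le\mu(0)$.
\end{proof}

For a descent flow that crosses the level sets transversally, the energy is finite and only \eqref{H} remains to be checked. Spiraling gradient orbits of convex functions go back at least to Daniilidis, Ley and Sabourau \cite{DLS}. We use an explicit spiral to obtain the sharp constant.

\begin{theorem}\label{thm:flow}
(i) Let $\nabla f$ be locally Lipschitz. Let $\rho$ be an absolutely continuous searching path with $-\ip{\nabla f(\rho)}{\rho'}\ge\gamma\|\rho'\|$ almost everywhere, for some $\gamma>0$. Then $\rho$ is via regularization if and only if \eqref{H} holds.

(ii) Let $f:\R^n\to\R$ be $\ell$-strongly convex with $L$-Lipschitz gradient, where $0\le\ell<L$, and let $\rho'=-\nabla f(\rho)$. Then $\rho([0,T])$ is via regularization whenever $T\le\pi/(L-\ell)$. If $f$ is quadratic, this holds for every finite $T$.

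(iii) The constant $\pi$ in (ii) cannot be replaced by a larger one, even for $n=2$ and $L/\ell$ arbitrarily close to $1$.
\end{theorem}

\begin{proof}
(i) Integration gives $\gamma\|x-y\|\le|f(x)-f(y)|$ on the image $S$. Let $L$ be a Lipschitz constant of $\nabla f$ on $S$. The pseudometric $d(x,y)=L^{1/2}|f(x)-f(y)|/\gamma$ satisfies $J\le d^2$ and $E_{d^2}(S)\le L\gamma^{-2}(\max_Sf-\min_Sf)$. Apply Theorem \ref{thm:energy}(i) and (ii).

(ii) We may assume that $\rho(0)$ is not a minimizer. Then $v=\rho'$ never vanishes, by uniqueness for the differential equation. So $f\circ\rho$ strictly decreases, and (i) applies on $[0,T]$. For $s<t$,
\begin{equation}\label{eq:flow}
 \ip{\nabla f(\rho(t))}{\rho(s)-\rho(t)}=\int_s^t\ip{v(t)}{v(r)}\,dr .
\end{equation}
The map $x\mapsto\nabla f(x)-\frac{L+\ell}2x$ is $\frac{L-\ell}2$-Lipschitz, as one sees from the Hessian after mollifying. Hence $\|v'+\frac{L+\ell}2v\|\le\frac{L-\ell}2\|v\|$ almost everywhere. The unit vector $v/\|v\|$ therefore moves with speed at most $(L-\ell)/2$. If $T\le\pi/(L-\ell)$, the angle between $v(t)$ and $v(r)$ is less than $\pi/2$ for $s<r\le t$. Then \eqref{eq:flow} is positive, which is \eqref{H}. If $f$ is quadratic with Hessian $A$, then $\ip{v(t)}{v(r)}=\ip{v(0)}{e^{-(t+r)A}v(0)}>0$ for all $r,t$.

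(iii) Identify $\R^2$ with $\mathbb C$ and write $z=re^{i\phi}$. For $\omega>0$ put
\[
 \epsilon=\frac{\omega}{1+\omega^2},\qquad
 G_\omega(z)=\frac{r^2}2\cos(2\phi-2\omega\log r),\qquad
 f(z)=\frac{r^2}2+\epsilon\,G_\omega(z),
\]
with $G_\omega(0)=0$. We have $G_\omega(e^{(1+i\omega)s}z)=e^{2s}G_\omega(z)$ for real $s$. So the supremum $M_\omega$ of $\|\nabla^2G_\omega\|$ away from the origin is attained on the unit circle. Since $\nabla^2G_0=\operatorname{diag}(1,-1)$, it follows that $M_\omega\to1$ as $\omega\to0$. Also $G_\omega$ is $C^1$ at the origin, so its gradient is $M_\omega$-Lipschitz on the plane. For small $\omega$, the loss $f$ thus satisfies the hypotheses of (ii) with $\ell=1-\epsilon M_\omega$ and $L=1+\epsilon M_\omega$.

On the spiral $\phi-\omega\log r=-\pi/4$ we have $\partial_rf=(1-\epsilon\omega)r$ and $r^{-1}\partial_\phi f=\epsilon r$. Hence, on this spiral,
\[
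 \nabla f(z)=\kappa z,\qquad\kappa=\frac{1+i\omega}{1+\omega^2}.
\]
The curve $\rho(t)=e^{-i\pi/4}e^{-\kappa t}$ stays on the spiral, so it is a gradient flow of $f$. Let $T=(\pi/2+\arctan\omega)/\epsilon$. Then $\bar\kappa e^{\kappa T}$ is purely imaginary, and
\[
 \ip{\nabla f(\rho(T))}{\rho(0)-\rho(T)}
 =|\rho(T)|^2\operatorname{Re}\bigl(\bar\kappa e^{\kappa T}-\bar\kappa\bigr)<0 .
\]
So \eqref{H} fails on $[0,T]$. As $\omega\to0$, we have $L/\ell\to1$ and $(L-\ell)T=M_\omega(\pi+2\arctan\omega)\to\pi$.
\end{proof}

\section{Conclusion}

The half-space condition decides whether finitely many points lie on a solution path. For a continuous path there is a second obstruction: the tuning range may grow without bound as points are added. The index measures this growth for every convex loss. For analytic losses it is finite exactly when the half-space condition holds and the energy is finite. As in \cite{QQ}, the penalty is allowed to depend on both the loss and the path.

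\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:afriat}}]
(i) If $f(x)=f(y)$, optimality at $x$ and at $y$ gives $\psi(x)\le\psi(y)\le\psi(x)$. So $\psi=u\circ f$ on $S$ for some $u$, and $y$ also minimizes $f+\lambda(x)\psi$. We may therefore choose one value $1/\mu(c)$ of the tuner for each level $c$.

The open set $\dom f$ meets $\dom\psi$, so it meets the relative interior of $\dom\psi$. Hence $\partial(f+\lambda\psi)=\partial f+\lambda\partial\psi$ \cite[Theorem 23.8]{Ro}. This gives $g(x)\in\partial f(x)$ with $-\mu(f(x))g(x)\in\partial\psi(x)$. The subgradient inequalities for $\psi$ at $x$ and at $y$ are the two halves of \eqref{A}.

If $h>0$, then $b>0$. So \eqref{A} gives $u(f(y))>u(f(x))$, $a>0$ and $\mu(f(y))/\mu(f(x))\ge b/a\ge1$. If $h=0$, then \eqref{A} gives $b\le0\le a$, which with $a\le0\le b$ forces $a=b=0$.

(ii) By \eqref{A}, at $z=x\in S$ the supremum is attained by the affine function indexed by $x$. So $\psi(x)=u(f(x))$ and $-\mu(f(x))g(x)\in\partial\psi(x)$, which gives \eqref{eq:via}. The remaining statements hold for any supremum of affine functions that is finite at some point.
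\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:unique}}]
We have just seen that two points of $S$ with equal loss solve the same penalized problem. So injectivity is necessary.

Suppose that $f$ is injective on $S$, and let $\psi$ be the finite penalty associated with $g,u,\mu$. For $x\in S$ put
\[
 \xi(x)=-e^{\psi(x)}\mu(f(x))g(x),\qquad A_x(z)=e^{\psi(x)}+\ip{\xi(x)}{z-x}.
\]
For $y\in S\setminus\{x\}$ we have $\psi(y)\ne\psi(x)$, and therefore
\[
 e^{\psi(y)}>e^{\psi(x)}\bigl(1+\psi(y)-\psi(x)\bigr)\ge A_x(y).
\]
Let $Z$ be the convex hull of the compact set $\{(y,e^{\psi(y)}):y\in S\}$. Take $M>\sup_S\|\xi\|$ and define the finite convex function
\[
 \widetilde\psi(z)=\min_{(p,v)\in Z}\{v+M\|z-p\|\}.
\]
For $(p,v)\in Z$ we have $v\ge A_x(p)$, with equality only at $(x,e^{\psi(x)})$. Also $A_x(p)+M\|z-p\|\ge A_x(z)$, with equality only for $z=p$. Thus $\widetilde\psi\ge A_x$, with equality exactly at $x$.

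For $\widetilde\lambda=e^{-\psi(x)}/\mu(f(x))$, the function $f+\widetilde\lambda A_x$ has $0$ as a subgradient at $x$. Hence $x$ is the only minimizer of $f+\widetilde\lambda\widetilde\psi$. Finally, $\widetilde\psi$ is minimized exactly at the point of $S$ where $\psi$ is smallest, which is the point of largest loss.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:analytic}}]
The Cauchy--Schwarz inequality on the segment from $x$ to $y$ gives $d_K^2\le J$. If the Hessian is continuous and positive definite, both $d_K^2$ and $J$ are comparable to $\|x-y\|^2$ on $K$. It remains to prove $J\le C_Kd_K^2$ for analytic $f$. Let
\[
 D(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ge0,
\]
so that $J(x,y)=D(x,y)+D(y,x)$.

\textbf{Step 1.} We show that there is a constant $C$ such that
\begin{equation}\label{eq:markov}
 \ip{\nabla^2f(w)(z-x)}{z-x}\le C\max\{D(z,x),D(w,x)\}\qquad\text{for }x,z,w\in K.
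\end{equation}
The argument uses the idea behind Bautin ideals; see \cite{Yo}. Let $\Delta=\{(s,t):s,t\ge0,\ s+t\le1\}$. For $\theta=(x,z,w)$ and $\zeta=(s,t)$ put
\[
 \Phi(\theta,\zeta)=D\bigl(x+s(z-x)+t(w-x),\,x\bigr).
\]
This function is analytic near $K^3\times\Delta$. The left side of \eqref{eq:markov} is $\Gamma(\theta)=\partial_s^2\Phi(\theta,(0,1))$.

Fix $\theta_0\in K^3$. Let $\mathcal O$ be the ring of germs of real-analytic functions at $\theta_0$, which is a Noetherian local ring, and let $\mathfrak m$ be its maximal ideal. Let $\mathfrak a$ be the ideal generated by the germs $\Phi(\cdot,\zeta)$ with $\zeta\in\Delta$. For each $k$, consider the class of $\Phi(\cdot,\zeta)$ in the finite-dimensional space $\mathcal O/(\mathfrak a+\mathfrak m^k)$. It is a linear function of the Taylor coefficients of order less than $k$ at $\theta_0$. So it depends smoothly on $\zeta$, and its $\zeta$-derivatives are the classes of the $\zeta$-derivatives of $\Phi$. The class vanishes on $\Delta$. Its derivatives therefore vanish in the interior of $\Delta$, and by continuity at $(0,1)$. Thus $\Gamma\in\mathfrak a+\mathfrak m^k$ for every $k$.

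Krull's intersection theorem states that $\bigcap_k(\mathfrak a+\mathfrak m^k)=\mathfrak a$ in a Noetherian local ring. Hence $\Gamma$ is a finite combination of germs $\Phi(\cdot,\zeta_j)$, $\zeta_j\in\Delta$, with analytic coefficients. It follows that $|\Gamma(\theta)|\le C_0\max_j|\Phi(\theta,\zeta_j)|$ near $\theta_0$, for some $C_0$. For $\theta\in K^3$, convexity of $D(\cdot,x)$ gives
\[
 0\le\Phi(\theta,\zeta_j)\le\max\{D(z,x),D(w,x)\}.
\]
Covering $K^3$ by finitely many such neighborhoods proves \eqref{eq:markov}.

\textbf{Step 2.} Let $x,y\in K$ with $\delta=D(y,x)>0$, and let $\gamma:[0,1]\to K$ be an absolutely continuous curve from $x$ to $y$. Let $t_1$ be the first time at which $D(\gamma(t),x)=\delta$, and put $z=\gamma(t_1)$. For $t\le t_1$, \eqref{eq:markov} gives $\ip{\nabla^2f(\gamma(t))(z-x)}{z-x}\le C\delta$. By the Cauchy--Schwarz inequality for the Hessian form,
\[
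 \delta\le J(z,x)=\int_0^{t_1}\ip{\nabla^2f(\gamma)\gamma'}{z-x}\,dt
 \le(C\delta)^{1/2}\int_0^1\ip{\nabla^2f(\gamma)\gamma'}{\gamma'}^{1/2}\,dt .
\]
Taking the infimum over $\gamma$ gives $D(y,x)\le Cd_K(x,y)^2$. By symmetry, $J\le2Cd_K^2$.

For an arbitrary compact subset of $\dom f$, let $K$ be its convex hull. The pseudometric $C_K^{1/2}d_K$ shows that $f$ is of metric type.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:closure}}]
The function $J$ is additive in $f$, and $(d_1^2+d_2^2)^{1/2}$ is a pseudometric whenever $d_1$ and $d_2$ are. For an affine map $A$ we have $J_{f\circ A}(x,y)=J_f(Ax,Ay)$, so we can use $d(Ax,Ay)$.

For $|t|^p$, let $d(s,t)=\bigl|\operatorname{sgn}(s)|s|^{p/2}-\operatorname{sgn}(t)|t|^{p/2}\bigr|$. By homogeneity and symmetry, it suffices to bound $J/d^2$ above and below for $s=1$ and $-1\le t<1$. There the ratio is continuous and positive, and it tends to $4(p-1)/p$ as $t\to1$. So a multiple of $d$ has the required property.
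\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:maximal}}]
The set $\mathcal B=\{w\in L^2(\R):w\ge0,\ \|w\|_2^2\le E_{d^2}(S)\}$ is weakly compact. For each pair, the condition
\begin{equation}\label{eq:upper}
 d(x,y)\le\int_{f(y)}^{f(x)}w
\end{equation}
defines a weakly closed subset of $\mathcal B$.

Let $F\subset S$ be finite, with levels $c_0>\dots>c_m$, and choose $x_k\in F$ at level $c_k$. Let $w=d(x_k,x_{k+1})/(c_k-c_{k+1})$ on $(c_{k+1},c_k)$, and $w=0$ elsewhere. Then $w\in\mathcal B$. Since $d$ vanishes within each level, the triangle inequality gives \eqref{eq:upper} for all pairs in $F$. By the finite intersection property, some $w\in\mathcal B$ satisfies \eqref{eq:upper} for all pairs in $S$.

Consider the one-sided maximal functions
\[
 M^+w(c)=\sup_{r>0}\frac1r\int_c^{c+r}w,\qquad M^-w(c)=\sup_{r>0}\frac1r\int_{c-r}^cw .
\]
The Hardy--Littlewood theorem \cite{HL} gives $\|M^\pm w\|_2\le2\|w\|_2$. Put $W=\max(M^+w,M^-w)$, so that $\|W\|_2^2\le8\|w\|_2^2$. If $f(y)<c<f(x)$, the average of $w$ over $[f(y),f(x)]$ is a convex combination of a left and a right average at $c$. It is therefore at most $W(c)$, and \eqref{eq:upper} gives $d(x,y)\le hW(c)$.
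\end{proof}

\end{document}
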